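# MINIMIZING NONCONVEX PIECEWISE AFFINE FUNCTIONS WHEN ALL CUTTING PLANES ARE KNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each stability center, the nonconvex bundle method of Fuduli, Gaudioso, and Giallombardo splits its cutting planes into those passing below and those passing above the current point of the graph. We ask how many such splittings are needed when no cutting plane remains to be discovered.

The objective is a coercive continuous selection of $N$ known affine functions on $\mathbb R^n$, and only oracle calls are counted. For every fixed $n\ge2$ we prove that, in the worst case and up to logarithmic factors, finding a Clarke stationary point takes $N^{n-1}$ calls deterministically and $N^{n/2}$ calls with randomization. Both lower bounds hold for every local oracle. With splittings alone, a local minimizer takes $N^{n-1}$ calls and a global minimizer $N^n$ calls, with or without randomization.

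**Key words.** nonsmooth optimization, cutting planes, bundle methods, piecewise affine functions, oracle complexity

**AMS subject classifications.** 90C26, 90C60, 68Q25

## 1. Introduction.

The cutting plane method [6, 14] has a finiteness property that involves neither tolerances nor Lipschitz constants. When a maximum of $N$ affine functions is minimized over a box, every iteration but the last discovers a new piece, so about $N$ oracle calls give an exact solution.

Without convexity a cutting plane may pass above the graph, and the usual remedy is to shift it downward [21]. Fuduli, Gaudioso, and Giallombardo [9] reduce the use of shifting by sorting the planes according to the sign of their linearization error. One group forms a convex model and the other delimits a trust region. The sorting must be redone whenever the stability center moves.

In their method the oracle therefore has two tasks. It supplies new planes, and it tells on which side of the current point the old ones pass. The second task has no counterpart in the convex case. In this paper we isolate it: we hand the method every affine piece of a coercive piecewise affine function, and ask how many splittings it still needs.

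For $N$ pieces in fixed dimension $n\ge2$, we show that a stationary point costs $N^{n-1}$ splittings deterministically and $N^{n/2}$ with randomization, up to logarithmic factors (Theorem 6.5). No other local information lowers these exponents. In particular, the linear bound of the convex case fails for every method as soon as $n\geq3$.

Existing complexity results for nonsmooth nonconvex minimization mostly concern Goldstein stationarity. The upper bounds [16, 26] and lower bounds [8, 17, 18] are expressed through tolerances and regularity constants rather than the number of pieces. For explicitly given piecewise affine functions, the difficulty of *testing* stationarity is studied in [23, 25].

The closest work is on local search for an arbitrary function on a grid with $k^n$ points. There the complexity is essentially $k^{n-1}$ deterministically [19] and $k^{n/2}$ with randomization [1, 2, 22, 27]. Smooth analogues are treated in [5, 13, 24]. These results do not settle our question in either direction. Their hard instances place no limit on the number of affine pieces, whereas we can afford only $O(k)$. Their algorithms would have to search the order of $N^{n+1}$ vertices formed by our $N$ planes, on which the sampling method of [2] suggests the exponent $(n+1)/2$.

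Our upper bounds adapt the separators of [19] and the sampling of [2] to level sets. For the lower bounds we hide a path, as in [11], in a grid deformed in the manner of Klee and Minty [3, 15]. One linear function then decreases along every admissible path, and all these paths can be built from the same few planes.

We write $\partial f(x)$ for the generalized gradient [7], and call $x$ stationary if $0\in\partial f(x)$. For $x\in\mathbb R^n$ we put $x'=(x_1,\dots,x_{n-1})$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$.

## 2. The model.

Let $\mathcal L=\{\ell_1,\dots,\ell_N\}$ be distinct affine functions on $\mathbb R^n$, with gradients $g_1,\dots,g_N$. We denote by $\mathcal F(\mathcal L)$ the set of continuous functions $f$ with bounded sublevel sets such that
$$f(x)\in\{\ell_1(x),\dots,\ell_N(x)\}\quad\text{for all }x.$$
A method knows the *complete bundle* $\mathcal L$, but not $f\in\mathcal F(\mathcal L)$. The list may contain functions that $f$ does not use. Remark 5.4 shows that this does not affect the exponents for stationary points.

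At a center $y$ the linearization errors are $\alpha_i=f(y)-\ell_i(y)$. A call to the *splitting oracle* returns the partition of [9],
$$I_+(y)=\{i\mid\alpha_i\ge0\},\qquad I_-(y)=\{i\mid\alpha_i<0\}.$$
Given $\mathcal L$, this is equivalent to the value $f(y)$. More generally, an oracle is *local* if it gives the same answer at $y$ for any two functions that agree near $y$. We count only oracle calls. A randomized method must succeed with probability at least $1/2$ on every $f\in\mathcal F(\mathcal L)$.

Some knowledge of the pieces is necessary for any bound in terms of $N$ alone. Consider on the real line
$$\max\{-x,\ \min\{K(x-a)-a,\ x+1\}\},\qquad 0<a<1,\quad K>1.$$
Its only stationary point is $a$, and a call outside $[a,a+3/(K-1)]$ reveals only on which side $a$ lies. If $a$ and $K$ are unknown, no fixed number of calls suffices.

We define
$$\Phi_y(x)=\max_{i\in I_+(y)}\ell_i(x),$$
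so that $\Phi_y(y+d)-f(y)$ is the convex model $\Delta^+(d)$ of [9]. For a complete bundle this model is an *upper* bound. This is the known fact behind the max-min representation of piecewise affine functions [20], and we include its short proof.

**Lemma 2.1.** *If $f\in\mathcal F(\mathcal L)$, then $f\le\Phi_y$ on $\mathbb R^n$, with equality at $y$.*

*Proof.* Fix $x$ and let $u(t)=f(y+t(x-y))-(1-t)f(y)-tf(x)$. This function is piecewise affine on $[0,1]$ and vanishes at both ends. If $u\le0$, take its last piece. Otherwise take the first piece in a component of $\{u>0\}$. In both cases the affine extension of the piece is nonpositive at $0$ and nonnegative at $1$. The corresponding $\ell_i$ satisfies $\ell_i(y)\le f(y)$ and $\ell_i(x)\ge f(x)$. □

Let $V$ be the set of points at which $n+1$ functions of $\mathcal L$ with affinely independent gradients take a common value. Let $c_1<\dots<c_M$ be these values, and put $c_{M+1}=+\infty$. Both $|V|$ and $M$ are at most $N^{n+1}$.

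By Lemma 2.1, $\Phi_y$ has bounded sublevel sets, so it attains its minimum at a vertex of its epigraph. We denote such a minimizer by $\hat y\in V$. It can be computed from the splitting at $y$.

For $c\in\mathbb R$, the hyperplanes $\{\ell_i=c\}$ with $g_i\ne0$ divide $\mathbb R^n$ into relatively open *faces of level $c$*. Those of dimension $n$ are *regions*, and those of dimension $n-1$ are *facets*. A *flag* is a region together with one of its facets. Each level has $O(N^n)$ regions and $O(N^n)$ flags.

**Lemma 2.2.** *The following hold for every $y$:*

(i) *$f\le f(y)$ on the segment $[y,\hat y]$;*

(ii) *$f(y)\ge c_1$, and $f(y)<c_{a+1}$ implies $f(\hat y)\le c_a$;*

(iii) *if $f(y)<c$, then $f<c$ on every face of level $c$ whose closure contains $y$.*

*Proof.* Part (i) follows from Lemma 2.1 and the convexity of $\Phi_y$. For (ii), the number $\Phi_y(\hat y)$ is one of $c_1,\dots,c_M$ and lies between $f(\hat y)$ and $f(y)$. For (iii), each $\ell_i$ with $i\in I_+(y)$ is less than $c$ near $y$, hence on the whole face. Thus $f\le\Phi_y<c$ there. □

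By (iii), one call *tests* a face, that is, decides whether it is contained in $\{f<c\}$ or disjoint from it.

**Lemma 2.3.** *With at most $N+1$ calls one can either establish that $y$ is stationary or find $y^+\neq y$ such that $f<f(y)$ on $(y,y^+]$.*

*Proof.* Let $I_0=\{i\mid\ell_i(y)=f(y)\}$. Choose an open ball $B$ around $y$ in which no $\ell_i$ with $i\in I_0$ meets an $\ell_j$ with $j\notin I_0$. By continuity, $f$ uses only the functions indexed by $I_0$ on $B$.

Suppose that $y+d\in B$ and that the numbers $g_i^Td$, $i\in I_0$, are distinct. Then $f$ coincides with a single $\ell_i$ on a neighborhood of $(y,y+d]$. Hence $g_i\in\partial f(y)$, and a call at $y+d$ identifies $i$.

If the convex hull of the gradients found so far contains $0$, then $y$ is stationary. Otherwise choose such a $d$ having negative inner product with all of them. The call yields either the point $y^+=y+d$ or a new gradient. □

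## 3. The algorithms.

We describe three methods. The first is also a subroutine of the second.

**Algorithm 3.1** (global minimizer).

0. Call the oracle at any point $y$. Set $a:=1$ and $b:=M+1$.
1. While $b>a+1$, set $j:=\lfloor(a+b)/2\rfloor$ and test every region of level $c_j$. If a point with value below $c_j$ is found, call it $y$ and set $b:=j$. Otherwise set $a:=j$.
2. Return $\hat y$.

Now let $n\ge2$, let $s_1<\dots<s_P$ be the first coordinates of the points of $V$, and put
$$\mu(s)=\min\{f(x)\mid x_1=s\}.$$
One value of $\mu$ is obtained by running Algorithm 3.1 in dimension $n-1$.

**Algorithm 3.2** (local minimizer).

0. Set $a:=1$ and $b:=P$.
1. While $a<b$, set $j:=\lfloor(a+b)/2\rfloor$. If $\mu(s_j)\le\mu(s_{j+1})$, set $b:=j$. Otherwise set $a:=j+1$.
2. Return a minimizer of $f$ on the hyperplane $x_1=s_a$.

The randomized method needs a generic copy of $V$. For each $x\in V$ choose a point $x^*$ that lies in a region of every level $c_1,\dots,c_M$, and so close to $x$ that $\ell_i(x)<c_a$ implies $\ell_i(x^*)<c_a$ for all $i$ and $a$. Let $V^*$ be the set of these points. If $f(x)<c_a$, then $f\le\Phi_x<c_a$ on $[x,x^*]$. Together with Lemma 2.2(i), this shows that every connected component of a set $\{f<c_a\}$ meets $V^*$.

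The method maintains such a component $U$, stored as the list of its regions, and initially $U=\mathbb R^n$. The list determines $V^*\cap U$. It also determines whether a region of another level meets $U$, and provides a point of the intersection. We set $p=N^{-n/2}$ and repeat the following steps.

**Algorithm 3.3** (main iteration).

0. Draw $y$ uniformly from $V^*\cap U$. Set $a:=1$, and define $b$ by $c_{b-1}\le f(y)<c_b$.
1. While $b>a+1$, set $j:=\lfloor(a+b)/2\rfloor$ and select each flag of level $c_j$ independently with probability $p$. For each selected flag whose region meets $U$, call the oracle at a point of the intersection. If a point with value below $c_j$ is found, call it $y$ and set $b:=j$. Otherwise set $a:=j$.
2. Apply Lemma 2.3 at $\hat y$. If $\hat y$ is stationary, STOP. Otherwise let $y^+$ be the point obtained.
3. Start from a region of level $c_a$ whose closure contains $y^+$. Test all facets of each region reached, and cross those contained in $\{f<c_a\}$. Replace $U$ by the component so explored.

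Step 1 looks for a level at which the sublevel set is thin but a point in it is within reach. The exploration at step 3 is then cheap, since a large component would probably have been hit by the sample.

## 4. Complexity of the algorithms.

Throughout this section $f\in\mathcal F(\mathcal L)$ is arbitrary. No general position is assumed.

**Theorem 4.1.** *Algorithm 3.1 finds a global minimizer with $O(N^n\log N)$ calls. For $n\ge2$, Algorithm 3.2 finds a local minimizer with $O(N^{n-1}\log^2N)$ calls.*

*Proof.* The set $\{f<c_j\}$ is open, so it is nonempty only if it contains a region. Algorithm 3.1 therefore maintains $f\ge c_a$ on $\mathbb R^n$ and $f(y)<c_b$. At the end $f(\hat y)\le c_a$ by Lemma 2.2(ii). There are $O(\log N)$ passages through the loop, each with $O(N^n)$ calls.

By Lemma 2.1, $f$ is the minimum of the finitely many functions $\Phi_y$. Hence $\mu$ is the minimum of the functions $s\mapsto\min\{\Phi_y(x)\mid x_1=s\}$. The epigraph of each of these is a projection of the epigraph of $\Phi_y$, so its breakpoints are among $s_1,\dots,s_P$.

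It follows that $\mu$ is concave on each closed interval determined by these points. Being bounded below, it is nonincreasing to the left of $s_1$ and nondecreasing to the right of $s_P$. Algorithm 3.2 ends at an index $a$ for which $\mu(s_a)$ is not larger than its neighbors in the sequence. Thus $s_a$ is a local minimizer of $\mu$, and the point returned is a local minimizer of $f$. The number of evaluations of $\mu$ is $O(\log N)$. □

**Lemma 4.2.** *Let $n\ge2$. Conditionally on the past, a main iteration makes $O(N^{n/2}\log N)$ calls in expectation. If it does not stop, it produces a component $U^+\subseteq U$ of $\{f<c_a\}$, on which $f$ is less than its value at the point drawn at step 0.*

*Proof.* After step 1 we have $y\in U$ and $f(y)<c_{a+1}$. By Lemmas 2.2 and 2.3, $y^+\in U$ and $f(y^+)<c_a$. In particular $a>1$, so the level $c_a$ was sampled without success.

Let $U^+$ be the component of $\{f<c_a\}$ containing $y^+$. The level $c_a$ does not exceed the value at the point drawn, which is below the level defining $U$. Hence $U^+\subseteq U$. The open set $U^+$ stays connected when the faces of dimension at most $n-2$ are removed. By Lemma 2.2(iii), step 3 therefore finds exactly its regions.

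Let $A_j$ be the number of flags of level $c_j$ whose region lies in $U\cap\{f<c_j\}$. Step 3 makes at most $A_a$ calls. This is at most the sum of $A_j$ over the levels sampled without success. Given the history before the level $c_j$ is sampled, its expected contribution to this sum is at most
$$A_j(1-p)^{A_j}\le 1/p=N^{n/2}.$$
The sample itself costs $O(pN^n)=O(N^{n/2})$ calls in expectation. There are $O(\log N)$ samples, and step 2 costs at most $N+1$ calls. □

**Theorem 4.3.** *For $n\ge2$, repeating the main iteration always yields a stationary point, after $O(N^{n/2}\log^2N)$ calls in expectation.*

*Proof.* By Lemma 4.2, $V^*\cap U^+$ contains only points of $V^*\cap U$ that are strictly better than a uniformly drawn one. So $|V^*\cap U|$ decreases strictly, and its conditional expectation is at least halved, if we count it as zero after a stop. It is positive as long as the method runs. The probability of more than $t$ iterations is thus at most $2^{-t}N^{n+1}$, and the expected number of iterations is $O(\log N)$. □

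## 5. The hard instances.

Let $n,k\ge2$ and $G=\{0,\dots,k-1\}^n$. For $z\in G$ put
$$\sigma_j(z)=(-1)^{z_{j+1}+\dots+z_n},\qquad \sigma_n(z)=1.$$
We direct each grid edge parallel to axis $j$ so that it changes $z_j$ by $\sigma_j(z)$. The resulting graph is acyclic, since the highest coordinate that changes along a directed walk is monotone.

In the *path problem*, an unknown directed path $\Gamma$ starts at $0$. A query at $z\in G$ returns the edges of $\Gamma$ incident to $z$, and the task is to find the last vertex of $\Gamma$. We now encode this problem with $O(nk)$ planes.

Set $\eta=1/(16k)$ and $\kappa=\eta^n$. With the convention $x_0=0$, define
$$r_{i,a}(x)=x_i-a-(-1)^a\eta\,x_{i-1},\qquad 1\le i\le n,\quad 0\le a<k.$$
For each $z\in G$, the functions $w_j^z=\sigma_j(z)\,r_{j,z_j}$ form an affine coordinate system, in which
$$x_n=\text{const}+\sum_{j=1}^n\eta^{n-j}w_j^z.\tag{5.1}$$
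In the same coordinates, every coefficient of $x_i$ has modulus at most $1$.

For an edge $e$ from $z$ to $\bar z$ along axis $j$, let
$$p_e=\max\{-w_j^z,\ w_j^{\bar z},\ |r_{i,z_i}|\ (i\ne j)\}.$$
We add an infinite edge $e_0$, which enters $0$ along axis $n$, with
$$p_{e_0}=\max\{r_{n,0},\ |r_{i,0}|\ (i<n)\}.$$
Let $D$ be the minimum of $p_e$ over $e_0$ and the edges of $\Gamma$. Note that $D\ge0$. Finally, put
$$f_1=-x_n,\qquad f_2=x_n+2+\kappa\|x'\|_\infty,\qquad f_3=48k\,(D-\tfrac16),$$
$$f_\Gamma=\max\{f_1,\min\{f_2,f_3\}\}.\tag{5.2}$$
The graph of $f_\Gamma$ is a slope $f_2$, into which is cut a trench with floor $f_1$ and walls $f_3$. All its pieces belong to a list $\mathcal L_k$ of $2nk+2n-1\le3nk$ functions, independent of $\Gamma$.

Let $z(x)\in G$ be obtained by replacing each $x_i$ by a nearest element of $\{0,\dots,k-1\}$.

**Lemma 5.1.** *For every edge $e$, including $e_0$, the following hold:*

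(i) *if $p_e(x)\ge1/3$, then $48k(p_e(x)-\frac16)>f_2(x)$;*

(ii) *if $p_e(x)<1/3$, then $\|x'\|_\infty\le k$, $x_n\le k$, the point $x$ is within $\ell_\infty$-distance less than $2/5$ of the undeformed edge $e$, and $z(x)$ is an endpoint of $e$.*

*Moreover, $f_\Gamma\in\mathcal F(\mathcal L_k)$, and one query at $z(x)$ determines $f_\Gamma$ near $x$.*

*Proof.* Write $\rho=p_e(x)$, and let $[a_i,\bar a_i]$ be the range of the $i$th coordinate on $e$, with $a_n=-\infty$ for $e_0$. Then
$$a_i-\rho-\eta|x_{i-1}|\le x_i\le\bar a_i+\rho+\eta|x_{i-1}|.$$
By induction on $i$, both $\|x'\|_\infty$ and $x_n$ are at most $2(k+\rho)$. So $f_2(x)\le4(k+\rho)$. For $\rho\ge1/3$ we have $48k(\rho-\frac16)\ge24k\rho>4(k+\rho)$, which proves (i).

For $\rho<1/3$ the same induction gives the bound $k$. Hence $\eta|x_{i-1}|\le1/16$, and (ii) follows from $1/3+1/16<2/5$.

Where $D\ge1/3$ we have $f_\Gamma=\max\{f_1,f_2\}\ge\max\{|x_n|,\kappa\|x'\|_\infty/2\}$. Elsewhere $x'$ is bounded, $x_n\le k$, and $f_\Gamma\ge-x_n$. Thus the sublevel sets are bounded. Finally, by (i) and (ii), edges not incident to $z(x)$ do not affect (5.2) near $x$. □

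**Lemma 5.2.** *Every stationary point of $f_\Gamma$ is within $\ell_\infty$-distance less than $2/5$ of the last vertex of $\Gamma$.*

*Proof.* We use the fact that $\partial f_\Gamma(x)$ lies in the convex hull of the gradients of the pieces used near $x$.

If $f_1>\min\{f_2,f_3\}$ at $x$, then $f_\Gamma=f_1$ near $x$. If $f_1<f_2<f_3$ at $x$, then $f_\Gamma=f_2$ near $x$. In both cases the derivative with respect to $x_n$ is a nonzero constant, and $x$ is not stationary.

In the remaining cases $f_3(x)\ge f_1(x)$. This forces $D(x)>0$, since $D(x)=0$ would give $f_3(x)=-8k<-x_n$.

(a) Suppose that $f_1=f_2\le f_3$ at $x$. Then $x_n\le-1$, and $x'\ne0$ because $D(x)>0$. Along the direction $(-x',\kappa\|x'\|_\infty/2)$, the function $f_1$ and all active pieces of $f_2$ decrease.

The function $f_3$ matters only if $f_3(x)=f_2(x)$. In that case Lemma 5.1 shows that $D=p_{e_0}=\max_{i<n}|r_{i,0}|$ near $x$. The functions $r_{i,0}$, $i<n$, are linear in $x'$, so the active pieces of $f_3$ also decrease along this direction. Hence $x$ is not stationary.

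(b) Suppose that $f_1<f_2$ and $f_1\le f_3\le f_2$ at $x$. Then $0<D(x)<1/3$, and $z=z(x)$ lies on $\Gamma$. Near $x$ the function $f_\Gamma$ is either $\max\{f_1,f_3\}$ or $\min\{f_2,f_3\}$.

We work in the coordinates $w=w^z$. By (5.1) and the choice of $\kappa$, all entries of $\nabla f_1$ are negative, and all entries of the gradient of any piece of $f_2$ are positive.

Let $a$ be the axis of the edge entering $z$, and let $b$ be the axis of the edge leaving it, if there is one. In the functions $p_e$ of these edges, the term belonging to the other endpoint is at most $-1/2+1/16$ at $x$, so it is inactive. Near $x$ these functions are therefore
$$P_{\rm in}=\max\{w_a,\ |w_i|\ (i\ne a)\},\qquad P_{\rm out}=\max\{-w_b,\ |w_i|\ (i\ne b)\}.$$
Also $D=\min\{P_{\rm in},P_{\rm out}\}$ near $x$, or $D=P_{\rm in}$ if $z$ is the last vertex.

Thus the pieces of $D$ used near $x$ are among the functions $\operatorname{sign}(w_i(x))\,w_i$ with $|w_i(x)|=D(x)$. Their gradients are linearly independent. A vanishing convex combination must therefore give positive weight to $f_1$ or to pieces of $f_2$. To cancel this contribution, $D$ must use all $n$ coordinates, with a common sign. In particular
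$$w(x)=\pm D(x)\,(1,\dots,1).\tag{5.3}$$

Suppose that $z$ is not the last vertex. With the plus sign in (5.3), near $x$ we have $P_{\rm in}=\max_iw_i$ and $P_{\rm out}=\max_{i\ne b}w_i$. So $D=P_{\rm out}$, which does not use $w_b$. With the minus sign we get in the same way $D=P_{\rm in}=\max_{i\ne a}(-w_i)$, which does not use $w_a$. Either case is a contradiction.

Hence $z$ is the last vertex, and (5.3) gives $\|x-z\|_\infty<1/3+1/16<2/5$. □

By Lemmas 5.1 and 5.2, a method that finds a stationary point in $\mathcal F(\mathcal L_k)$ with $q$ calls to a local oracle solves the path problem with $q$ queries.

*Remark 5.3.* The same holds for the stopping test of [9], which asks for an element of norm at most $\delta$ in the Goldstein $\epsilon$-subdifferential at $y$, provided $\epsilon$ and $\delta$ are small enough in terms of $n$ and $k$. Indeed, cover $\mathbb R^n$ by finitely many full-dimensional polyhedra on which all the $f_\Gamma$ are affine. For small $\epsilon$, Hoffman's error bound [12] shows that the polyhedra meeting the $\epsilon$-ball around $y$ have a common point $\bar y$ within $1/10$ of $y$. The Goldstein subdifferential is then contained in $\partial f_\Gamma(\bar y)$. Only finitely many such sets occur, so $\bar y$ is stationary when $\delta$ is small.

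*Remark 5.4.* One can arrange that every listed function is a true cutting plane at a known point. This already holds for $f_1$, at $(0,\dots,0,-2)$, and for the pieces of $f_2$, far from the grid.

Let $\ell=48k(\pm r_{i,a}-\frac16)$. Fix $x_n=k$ if $i<n$, or $x_1=k$ if $i=n$, and set the remaining coordinates other than $x_i$ to zero. For some $x_i$ strictly between $a$ and $a\pm1/2$ we obtain a point $\bar x$ with $\ell(\bar x)=f_2(\bar x)$. In a small ball around $\bar x$, every $f_\Gamma$ equals $f_2$, which is affine there with gradient linearly independent of $\nabla\ell$.

In this ball replace $f_\Gamma$ by $\max\{f_2,\min\{\ell,f_2+\psi\}\}$. Here $\psi$ is a minimum of $n+1$ affine functions with small gradients, positive only in a small simplex around $\bar x$, and with its apex in $\{\ell>f_2+\psi\}$. Then $\ell$ and the $n+1$ new functions are all pieces, at points independent of $\Gamma$. The pieces in the ball have a common ascent direction, so no stationary point is created. Doing this for every $\ell$ enlarges the list by a factor of at most $n+2$.

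## 6. Lower bounds.

In the next two proofs on the path problem, the output of a method is counted as one further query.

**Lemma 6.1.** *Let $k$ be a multiple of $32$. A deterministic method for the path problem needs at least $(k/32)^{n-1}-1$ queries.*

*Proof.* Put $\theta=k/32$, and let $Z$ be the set of vertices queried so far. We show that, as long as $|Z|<\theta^{n-1}$, an adversary can maintain a path consistent with its answers whose last vertex $v$ is not in $Z$.

A *$j$-block* is a set of vertices with prescribed coordinates $z_{j+1},\dots,z_n$. It is *spoiled* if it contains at least $\theta^{j-1}$ points of $Z$. An unspoiled $j$-block contains fewer than $\theta^{j-i}$ spoiled $i$-blocks for $i<j$. The whole grid is an unspoiled $n$-block.

Define the depth $h_i(z)$ to be $z_i$ if $\sigma_i(z)=1$, and $k-1-z_i$ otherwise. A step along axis $i$ increases $h_i$ by one, and replaces $h_l$ by $k-1-h_l$ for every $l<i$. Let $\nu_1=0$. For $i\ge2$, let $\nu_i$ be the number of spoiled $(i-1)$-blocks that lie in the $i$-block of $v$ and have depth $h_i$ smaller than $h_i(v)$.

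The adversary starts with $v=0$ and maintains two properties:

(A) no block containing $v$ is spoiled;

(B) $h_i(v)<k/4+2\nu_i$ for all $i$.

They imply $v\notin Z$ and $h_i(v)<k/4+2\theta<k/2$.

Suppose that a new query enlarges the set $Z^-$ to $Z$. If (A) survives, so does (B). Otherwise let $j\le n-1$ be the largest index for which the $j$-block of $v$ is spoiled.

Let $t$ be the least positive odd number such that the $j$-block lying $t$ steps ahead of $v$ along axis $j+1$ is unspoiled. It exists and $t<2\theta$, because the $(j+1)$-block of $v$ is unspoiled.

For $i\le j$, choose $t_i$ independently and uniformly among the $k/8=4\theta$ even numbers satisfying
$$3k/4\le h_i(v)+t_i\le k-1.$$
Extend the path by $t_1$ steps along axis $1$, then $t_2$ steps along axis $2$, and so on up to axis $j$, and finally by $t$ steps along axis $j+1$. Call the new endpoint $v^+$.

Since only $t$ is odd, $h_i(v^+)<k/4$ for $i\le j$. The depth $h_{j+1}$ grows by $t$. The count $\nu_{j+1}$ grows by at least $(t+1)/2$, owing to the spoiled blocks at offsets $0,1,3,\dots,t-2$. The higher depths do not change. So (B) holds at $v^+$.

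The segment along axis $i$ lies in the $i$-block of $v$, which contains fewer than $\theta^{i-1}$ points of $Z^-$. Its line is uniformly distributed among $(4\theta)^{i-1}$ disjoint lines. It thus meets $Z^-$ with probability zero if $i=1$, and less than $4^{1-i}$ otherwise.

For $i<j$, the $i$-block of $v^+$ is uniformly distributed among $(4\theta)^{j-i}$ blocks of an unspoiled $j$-block. It is thus spoiled with probability less than $4^{i-j}$. The blocks of $v^+$ of order at least $j$ are unspoiled by construction.

These probabilities sum to less than $2/3$. Hence some extension avoids $Z^-$ and restores (A). The adversary adopts it and answers the new query according to the extended path. All earlier answers remain valid. □

For randomized methods we combine the clock of Zhang [27] with a coupling in the spirit of Aaronson [1]. We also need an unpredictable walk. Such walks were introduced in [4], and were applied to stationary points in [5]. The following multiscale version is modeled on [10].

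Let $k=2^J$. For $0\le i<J$, let $\xi_i$ be the piecewise linear function with $\xi_i(0)=0$ whose values at the nodes $a2^i$, $a\ge1$, are independent and uniform on $[0,2^i]$. The functions $\xi_i$ are independent. We give the value at the node $a2^i$ the *date* $(a-1)2^i$. For integer $t\ge0$, put
$$W(t)=\Big\lfloor\frac1J\sum_{i=0}^{J-1}\xi_i(t)\Big\rfloor,\qquad\text{and let}\qquad\pi(h)=\frac{8J}{\min\{h,k\}}.$$
Then $W(0)=0$, $0\le W<k/J$, and $|W(t+1)-W(t)|\le1$. The variables of date less than $s$ determine $W$ up to time $s$.

**Lemma 6.2.** *Given the variables of date less than $s$, the walk $W(s+h)$ takes any prescribed value with probability at most $\pi(h)$, for every $h\ge1$.*

*Proof.* The case $h=1$ is trivial. Otherwise take the largest $i<J$ with $2^{i+1}\le h$, so that $2^i\ge\min\{h,k\}/4$. The node of $\xi_i$ nearest to $s+h$ has date at least $s$, and has weight at least $1/2$ in $\xi_i(s+h)$. Given all the other variables, the argument of the floor is therefore uniform on an interval of length at least $2^i/(2J)$. □

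**Lemma 6.3.** *Let $k=2^J$ with $J\ge4$ even. If a randomized method solves the path problem with $q$ queries, then*
$$q+1\ge\frac1{1600J^2}\Big(\frac{k}{24J}\Big)^{n/2}.$$

*Proof.* Let $m=\lfloor n/2\rfloor$. We first construct a random path, then bound the probability that it visits a given vertex, and finally apply a coupling.

*The path.* The last $m$ coordinates serve as a clock. Their grid has a directed Hamiltonian path $C^0=0,C^1,\dots$. This follows by induction, because a step in the last coordinate reverses all the other directions.

The first $m$ coordinates follow independent copies $W_1,\dots,W_m$ of $W$. Any step along an axis higher than $m$ can be *accompanied* by a prescribed change of these coordinates in $\{-1,0,1\}^m$. Indeed, for $i=m,\dots,1$ in turn, $\sigma_i$ has opposite signs immediately before and after that step, and we insert the move of coordinate $i$ on the appropriate side. This does not affect the directions of the higher axes.

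Put $b=1$ if $n$ is even, and $b=\sqrt k$ if $n$ is odd. The path has $R=k^m/4$ rounds of $b$ stages each, hence $T=k^{n/2}/4$ stages in all, numbered from $0$. Round $\tau$ takes the clock from $C^{2\tau}$ to $C^{2\tau+2}$. Stage $t$ takes each $W_i(t)$ to $W_i(t+1)$.

If $n$ is even, a stage consists of two clock steps, the first one accompanied.

If $n$ is odd, let $Y$ be a further independent copy of $W$. Round $\tau$ starts with $z_{m+1}=Y(\tau)$. Each of its stages raises $z_{m+1}$ by one in an accompanied step. Its last stage continues with a clock step, a descent of $z_{m+1}$ to $Y(\tau+1)$, and another clock step. These moves respect the directions, since $\sigma_{m+1}=(-1)^u$ at clock position $C^u$. They stay in $G$, since $k/J+b\le k/2$. We multiply the dates of the variables of $Y$ by $b$.

Let $\mathcal H_s$ be generated by all variables of date less than $s$. It determines the stages before $s$. A vertex common to two stages is assigned to the later one, and the last vertex is assigned to a fictitious stage $T$ in round $R$. Let $\Gamma_s$ be the set of vertices of the stages $t\ge s$.

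*Visiting probabilities.* We claim that, for every $z\in G$ and every realization,
$$\sum_{s=0}^{T-1}\Pr(z\in\Gamma_s\mid\mathcal H_s)\le\beta:=100J^2(24J)^m.\tag{6.1}$$
The clock coordinates of $z$ determine the only round $\tau$ in which $z$ can be visited. A visit in stage $t$ requires $|W_i(t+1)-z_i|\le1$ for all $i\le m$. For $t\ge s$, given $\mathcal H_s$ and $Y$, this has probability at most $\chi(t+1-s)$, where $\chi(h)=(3\pi(h))^m$. The function $\chi$ is nonincreasing, and
$$\sum_{h=1}^{k^m}\chi(h)\le(J+2)(24J)^m=:S.$$
For even $n$ the stage is $t=\tau$, so the sum in (6.1) is at most $S$.

For odd $n$, a visit also requires $-1\le z_{m+1}-Y(\tau)\le b$. Given $Y(\tau)$, at most three stages are possible: two determined by $z_{m+1}-Y(\tau)$, and the last stage of the round. We distinguish three ranges of $s$.

If $s\ge b\tau$, then $Y(\tau)$ is $\mathcal H_s$-measurable, so the three stages are fixed. These terms sum to at most $3S$.

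If $h=b\tau-s$ lies in $[1,k]$, the term is at most $3\chi(h)$. These terms also sum to at most $3S$.

If $h>k$, we apply Lemma 6.2 to $Y$ with the lag $l=\lfloor h/b\rfloor$. The term is at most $2b\,\pi(l)\cdot3\chi(k)$. Each $l$ arises for at most $b$ values of $s$, so these terms sum to at most
$$6k\,\chi(k)\sum_{l=1}^R\pi(l)\le48J(24J)^m\,k^{1-m}\Big(J+1+\frac Rk\Big)\le48JS.$$
Since $(48J+6)(J+2)\le100J^2$, the claim follows.

*The coupling.* Fix the random bits of the method. Draw $s$ uniformly from $\{0,\dots,T-1\}$, and obtain $\Gamma'$ from $\Gamma$ by redrawing all variables of date at least $s$. Given $s$, the pair $(\Gamma,\Gamma')$ is exchangeable, and the two paths give the same answers outside $\Gamma_s\cup\Gamma'_s$.

A successful run on $\Gamma$ queries this union, because its output belongs to $\Gamma_s$. The runs on $\Gamma$ and $\Gamma'$ make the same queries up to and including the first query in the union. So either the run on $\Gamma$ queries $\Gamma'_s$, or the run on $\Gamma'$ queries $\Gamma_s$.

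The $q+1$ queries of the run on $\Gamma$ depend only on $\Gamma$. By (6.1), the first event has probability at most $(q+1)\beta/T$. By symmetry, so does the second. Averaging over the random bits gives $1/2\le2(q+1)\beta/T$, and the statement follows because $m\le n/2$. □

Minimizers are harder to find than stationary points, for a simpler reason.

**Lemma 6.4.** *Let $n,k\geq2$. There are lists of at most $3nk$ functions for which a randomized method with the splitting oracle needs at least $k^n/2-1$ calls to find a global minimizer, and at least $k^{n-1}/2-1$ calls to find a local minimizer, respectively.*

*Proof.* Let $K=2k+4$. For $z\in\{1,\dots,k\}^n$, the function
$$\min\{\|x\|_\infty,\ K\|x-z\|_\infty-1\}$$
has the unique global minimizer $z$. It differs from $\|x\|_\infty$ only where $\|x-z\|_\infty<1/2$.

For $z\in\{1,\dots,k\}^{n-1}$, consider
$$\min\big\{\|x\|_\infty,\ \max\{K\|x'-x_nz\|_\infty-x_n,\ x_n-2\}\big\}.$$
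A local minimizer must minimize one of the two convex functions, so it is $0$ or $(z,1)$. The origin is excluded, because $(z,1)$ is a descent direction there. Since $\|x\|_\infty\le\|x'-x_nz\|_\infty+k|x_n|$, the function differs from $\|x\|_\infty$ only where $\|x'-x_nz\|_\infty<|x_n|/2$.

In both families, the value at any given point differs from $\|x\|_\infty$ for at most one $z$. With its random bits fixed, a method making $q$ calls therefore succeeds for at most $q+1$ values of $z$. □

We can now state the main result.

**Theorem 6.5.** *Fix $n\ge2$. In the worst case over lists $\mathcal L$ of at most $N$ affine functions and over $f\in\mathcal F(\mathcal L)$, the optimal number of calls to the splitting oracle is the following, up to factors polylogarithmic in $N$.*

| Point sought | Deterministic | Randomized |
|---|---|---|
| Stationary point | $N^{n-1}$ | $N^{n/2}$ |
| Local minimizer | $N^{n-1}$ | $N^{n-1}$ |
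| Global minimizer | $N^{n}$ | $N^{n}$ |

*The lower bounds in the first row hold for every local oracle. Moreover, for every $n\ge2$ there is a list of at most $3072\,n$ functions for which a randomized method with any local oracle needs at least $2^n/160000-1$ calls to find a stationary point.*

*Proof.* The upper bounds are Theorems 4.1 and 4.3. Here we use that local minimizers are stationary, and we stop the randomized method at twice the bound on its expected number of calls.

For the lower bounds, take the largest admissible $k$ with $3nk\le N$, so that $k=\Omega(N)$. The first row follows from Lemmas 5.1, 5.2, 6.1, and 6.3, and the other rows follow from Lemma 6.4. The last assertion follows from Lemma 6.3 with $J=10$. □

The theorem determines all six exponents. The exact logarithmic factors remain open.
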